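\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks
\begin{document}
\title{A Short Semi-global Stability Proof for State-triggered Control of Networked Strict-feedback Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Virtual controllers built from triggered states have jumps, and this complicates the analysis of backstepping designs. In this note we give a short proof of the main theorem of Sun, Huang and Song on distributed neuroadaptive tracking with intermittent state feedback. The plant, the controller and the triggering rules are theirs. Adding a multiple of the filter state to each backstepping error yields scalar equations in which no virtual controller is differentiated, and one comparison argument handles all of them. For smooth nonlinearities, a bounded reference with bounded derivative, and any bounded set of initial states, we give a rule that selects large gains and small filter constants one after another. Under this rule all closed-loop signals are semi-globally uniformly ultimately bounded (SGUUB), the tracking error approaches a residual set exponentially, and Zeno behavior does not occur. The residual set and the mean square error can be made arbitrarily small by the choice of parameters.
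\end{abstract}

\section{Introduction}
Agents that share a communication network can save bandwidth by transmitting a signal only after it has changed appreciably. Such event-triggered schemes are available for single nonlinear plants \cite{tabuada}, for networks of integrators \cite{seyboth} and for networks of uncertain systems in normal form \cite{wang21}. Sun, Huang and Song \cite{sun} treated strict-feedback agents with mismatched uncertainties over a directed graph. Their main result, \cite[Theorem 2]{sun}, asserts semi-global boundedness, practical tracking with an adjustable mean square bound, and the absence of Zeno behavior.

The controller in \cite{sun} is of dynamic surface type \cite{swaroop}, and its analysis follows the Lyapunov method for neural dynamic surface control \cite{wanghuang}. The filter errors enter the Lyapunov function, so the virtual controllers have to be differentiated. Since the triggered ones jump, the proof passes through a continuous design, a Lipschitz estimate for the basis functions, a recursive estimate of the gap between the two designs, and an $n$-step Lyapunov computation. The same route is taken for pure-feedback agents in \cite{sun23}. Dynamic surface control has also been analyzed by singular perturbations \cite{pan} and by contraction \cite{rayguru}, under continuous feedback. The argument closest to ours is the invariant box of Liu \emph{et al.} \cite{liu} for quantized states. It concerns a different, filter-free controller for one plant, and it also estimates both the derivatives of the virtual controllers and the gap between their continuous and quantized versions.

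In this note we show that neither estimate is needed for the theorem of \cite{sun}. The proof has the following features.
\begin{itemize}
\item[i)] The change of variable $w=z+\mu p$, where $z$ is a backstepping error, $p$ the next filter state and $\mu$ its time constant, cancels the filter lag exactly. A single scalar inequality then replaces the $n$-step Lyapunov computation.
\item[ii)] No lemma of \cite{sun} and no approximation theorem is used. The neural terms enter only through the boundedness of the basis functions.
\item[iii)] The parameter conditions are triangular, and hence can always be met. Some condition is necessary. The one in the proof in \cite{sun} fails even for chains of integrators, so we replace it (Section IV).
\end{itemize}

The ingredients are classical. The variable $w$ is a scalar case of the slow-variable correction of singular perturbation theory \cite{kokotovic}, and its purpose resembles that of the compensated errors in \cite{farrell}. Choosing gains successively so as to dominate the nonlinearities on a compact set comes from \cite{teel,swaroop}. Confining errors to exponential envelopes on a maximal interval of existence is familiar from prescribed performance control \cite{bech}. Our contribution is to combine them into a direct proof for the triggered network.

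Section II states the problem. Section III recalls the control scheme and proves the theorem. Section IV, on which that proof does not depend, discusses the parameter conditions. Section V concludes.

\section{Preliminaries and Problem Formulation}
We write $|\cdot|$ for the maximum norm and its induced matrix norm, $\|\cdot\|$ for the Euclidean norm, and $\one$ for the vector of ones. Inequalities between vectors are entrywise. Omitting the agent index means stacking, as in $x_k=[x_{1,k},\dots,x_{N,k}]^T$.

\subsection{Basic Graph Theory}
The $N$ agents are the nodes of a directed graph $\mathcal G$. The weight $a_{ij}\ge0$ is positive when agent $i$ receives data from agent $j\ne i$, and $b_i\ge0$ is positive when it receives data from the leader. The graph is balanced if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. Let $H$ be the sum of the Laplacian and ${\rm diag}(b_i)$, that is,
\begin{equation}\label{H}
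(H\xi)_i=\sum_{j}a_{ij}(\xi_i-\xi_j)+b_i\xi_i .
\end{equation}

\subsection{Problem Formulation}
Agent $i$ obeys
\begin{equation}\label{plant}
\dot x_{i,k}=x_{i,k+1}+f_{i,k}(x_{i,1},\dots,x_{i,k}),\qquad k=1,\dots,n,
\end{equation}
where $x_{i,n+1}:=u_i$ is the input, $x_{i,1}$ is the output, and the $f_{i,k}$ are smooth. We call $k$ the level. Given the leader's trajectory $y_0$, the tracking error and its root mean square are
\[
\varepsilon=x_1-y_0\one,\qquad \|\varepsilon\|_{[0,T]}=\Big(\frac1T\int_0^T\|\varepsilon(t)\|^2dt\Big)^{1/2}.
\]
Our goal is to show that, for any bounded set of initial conditions, the scheme of \cite{sun} can be tuned so that
\begin{itemize}
\item all signals are bounded on $[0,\infty)$, uniformly over that set, and are therefore SGUUB;
\item $\varepsilon$ tends to a residual set, and both this set and $\|\varepsilon\|_{[0,T]}$ are as small as desired;
\item the triggering instants do not accumulate.
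\end{itemize}

\textbf{Assumption 1}. $\mathcal G$ is weakly connected and balanced.

\textbf{Assumption 2}. Some $b_i$ is positive, and $|y_0(t)|,|\dot y_0(t)|\le Y$ for all $t\ge0$.

\textbf{Remark 1}. These are the assumptions of \cite{sun}, with the bound on $y_0$ written out. That bound is used in the constant $M$ of \cite[(34)]{sun}. It is also forced by the conclusion, since $y_0=x_{i,1}-\varepsilon_i$.

\section{Analysis of the Scheme Using Intermittent State Feedback}
\subsection{Event Triggering Mechanism}
Agent $i$ keeps an estimate $p_{i,1}$ of $y_0$ and filter states $p_{i,2},\dots,p_{i,n}$, denoted by $\hat y_{i,0}$ and $\alpha_{i,kf}$ in \cite{sun}. The triggered signals are $y_0$, all $x_{i,k}$, and the $p_{i,k}$ with $k\ge2$. Each such signal $s$ has its own threshold $\Delta_s>0$. It is sampled at $t=0$, and its latest sample $\bar s$ is held until $|s-\bar s|$ is about to exceed $\Delta_s$. Thus $|s-\bar s|\le\Delta_s$ at all times, and $s$ changes by $\Delta_s$ between two consecutive samples. Only these two properties are used.

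With the convention $\bar p_{i,1}=p_{i,1}$, define
\[
z_{i,k}=x_{i,k}-p_{i,k},\quad \bar z_{i,k}=\bar x_{i,k}-\bar p_{i,k},\quad e=H\varepsilon,\quad \bar e=H(\bar x_1-\bar y_0\one),\quad v=p_1-y_0\one .
\]
Let $\Delta_1$ be the largest threshold of $y_0$ and the outputs. For $2\le k\le n$ let $\Delta_k=\max_i(\Delta_{x_{i,k}}+\Delta_{p_{i,k}})$. Put $z_{i,n+1}=0$ and $\Delta_{n+1}=0$. Then
\begin{equation}\label{basic}
|z_k-\bar z_k|\le\Delta_k\quad(k\le n),\qquad \varepsilon=z_1+v .
\end{equation}

\subsection{Controller and Stability}
The control law of \cite{sun} is
\begin{align}
\bar\alpha_{i,k}&=-g_{i,k}\bar z_{i,k}+\bar h_{i,k},\qquad u_i=\bar\alpha_{i,n},\label{alpha}\\
\bar h_{i,1}&=-\kappa\bar e_i-\hat W_{i,1}^T\bar\phi_{i,1}+\dot p_{i,1},\label{h1}\\
\bar h_{i,k}&=-\bar z_{i,k-1}-\hat W_{i,k}^T\bar\phi_{i,k}+(\bar\alpha_{i,k-1}-\bar p_{i,k})/\mu_{i,k},\qquad k\ge2,\label{hk}
\end{align}
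with the adaptive laws, estimators and filters
\begin{align}
\dot{\hat W}_{i,k}&=\Gamma_{i,k}\big(\bar\phi_{i,k}\bar z_{i,k}-\sigma_{i,k}\hat W_{i,k}\big),\label{W}\\
\dot p_{i,1}&=-\gamma_i(\bar e_i+\sigma_{i,0}p_{i,1}),\label{est}\\
\mu_{i,k+1}\dot p_{i,k+1}&=\beta_{i,k}-p_{i,k+1},\qquad p_{i,k+1}(0)=\beta_{i,k}(0),\qquad k<n.\label{filter}
\end{align}
Here $g_{i,k}=c_{i,k}+1>1$, the other scalar parameters are positive, and $\Gamma_{i,k}$ is symmetric positive definite. The vector $\bar\phi_{i,k}$ consists of finitely many Gaussians evaluated at $(\bar x_{i,1},\dots,\bar x_{i,k},p_{i,1})$, so it is bounded. Deleting the bars in this definition and in \eqref{alpha}--\eqref{hk} defines $\phi_{i,k}$, $\alpha_{i,k}$ and $h_{i,k}$.

The filter input printed in \cite{sun} is $\beta_{i,k}=\alpha_{i,k}$, whereas an implementation from triggered data alone would use $\beta_{i,k}=\bar\alpha_{i,k}$. We allow either choice, and set $\beta_{i,n}=u_i$. In both cases $p_{i,k+1}$ is a weighted average of past inputs, so
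\begin{equation}\label{avg}
|p_{i,k+1}(t)|\le\sup_{[0,t]}|\beta_{i,k}| .
\end{equation}

Two elementary lemmas prepare the proof. The first treats the estimator as a linear system driven by $z_1$. Let
\[
\gamma=\min_i\gamma_i,\qquad \eta_0=\Delta_1+\big(\max_i\sigma_{i,0}+1/\gamma\big)Y .
\]

\textbf{Lemma 1}. Under Assumptions 1--2 there is $C\ge1$, depending only on $H$, such that, with $\omega=\gamma/C$, every solution satisfies
\begin{equation}\label{iss}
|v(t)|\le C\Big(e^{-\omega(t-\tau)}|v(\tau)|+\sup_{[\tau,t]}|z_1|+\eta_0\Big),\qquad 0\le\tau\le t .
\end{equation}

\textbf{Proof}. See Appendix A.

Now fix a radius $R>0$, a tolerance $\delta>0$, the thresholds, the basis functions, and all design parameters except the $g_{i,k}$ and $\mu_{i,k}$. These choices are arbitrary. Together with the plant, $H$ and $Y$, we call them the \emph{data}. Put
\[
m_{i,k}=2^{n-k}R\,g_{i,1}\cdots g_{i,k-1},\qquad\text{so that}\qquad m_{i,k+1}=\tfrac12g_{i,k}m_{i,k},
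\]
and consider the envelope
\begin{equation}\label{env}
|z_{i,k}(t)|\le m_{i,k}e^{-\omega t}+\Delta_k+4\delta,\qquad i=1,\dots,N .
\end{equation}

\textbf{Lemma 2}. Under Assumptions 1--2, for each $k\le n$ there is $B_k>0$, depending only on the data and on the $g_{j,l}$, $\mu_{j,l+1}$ with $l<k$, with the following property. Suppose that $|v(0)|$ and all $\|\hat W_{j,l}(0)\|$ are at most $R$, and that \eqref{env} holds on $[0,T]$, $T\ge0$, at levels $1,\dots,k$. Then on $[0,T]$ each of
\[
x_{i,k},\quad p_{i,k},\quad \dot p_{i,k},\quad z_{i,k},\quad \bar z_{i,k},\quad f_{i,k},\quad \hat W_{i,k},\quad h_{i,k},\quad \bar h_{i,k}
\]
has norm at most $B_k$. In particular $|\alpha_{i,k}|,|\bar\alpha_{i,k}|\le(g_{i,k}+1)B_k$.

\textbf{Proof}. See Appendix B.

The point is that $B_k$ involves neither $g_{i,k}$ nor $\mu_{i,k+1}$. We may therefore choose, for $k=1,\dots,n$ in turn,
\begin{equation}\label{tune}
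g_{i,k}\ge\max\Big\{2\omega,\ \frac{3B_k+\Delta_{k+1}+4\delta}{\delta}\Big\}
\qquad\text{and, if $k<n$,}\qquad
0<\mu_{i,k+1}\le\frac{\delta}{(g_{i,k}+1)B_k}.
\end{equation}

\textbf{Theorem 1}. Let Assumptions 1--2 hold, let the data be arbitrary, and let the gains and filter constants satisfy \eqref{tune}. Then every solution of \eqref{plant}, \eqref{alpha}--\eqref{filter} with
\begin{equation}\label{init}
|v(0)|\le R,\qquad \|\hat W_{i,k}(0)\|\le R,\qquad |z_{i,k}(0)|\le m_{i,k}\qquad\text{for all }i,k
\end{equation}
exists on $[0,\infty)$, and the following statements hold.
\begin{itemize}
\item[i)] All closed-loop signals are bounded, uniformly in time and over \eqref{init}. Moreover,
\begin{equation}\label{better}
|z_{i,k}(t)|\le m_{i,k}e^{-\omega t}+\Delta_k+3\delta .
\end{equation}
\item[ii)] With $\eta=\eta_0+\delta$ and a constant $K$ depending only on $H$ and $n$,
\begin{equation}\label{perf}
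\|\varepsilon(t)\|\le K\big(Re^{-\omega t/2}+\eta\big),\qquad
\|\varepsilon\|_{[0,T]}\le K\Big(\frac{R}{\sqrt{\omega T}}+\eta\Big).
\end{equation}
For given $R$ and $T$, the residual radius $K\eta$ and the second bound can be made arbitrarily small by the choice of parameters.
\item[iii)] The inter-event times of each triggered signal have a positive lower bound.
\end{itemize}
Any prescribed bounded set of initial conditions, in error coordinates or in plant coordinates, satisfies \eqref{init} for a suitable $R$ (Remark 2).

\textbf{Proof}. We treat boundedness, performance and the event times in turn. Between events the closed loop is a locally Lipschitz differential equation. Let $[0,T^*)$ be the maximal interval on which the solution exists and the events do not accumulate. The signals $x_{i,k}$ and $p_{i,k}$ are continuous there.

\textbf{1) Stability analysis}. Suppose that \eqref{env} holds at all levels on some $[0,T]\subset[0,T^*)$. We show that the sharper bound \eqref{better} then holds on $[0,T]$. Fix an agent, suppress its index for the moment, and define
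\[
w_k=z_k+\mu_{k+1}p_{k+1}\quad(k<n),\qquad w_n=z_n .
\]
For $k<n$, \eqref{plant} gives $\dot z_k=z_{k+1}+p_{k+1}+f_k-\dot p_k$. Adding \eqref{filter} cancels $p_{k+1}$ and leaves
\begin{equation}\label{key}
\dot w_k=\beta_k+z_{k+1}+f_k-\dot p_k .
\end{equation}
This is also true for $k=n$, where $\beta_n=u$ and $z_{n+1}=0$.

By \eqref{avg}, Lemma 2 and the choice of $\mu_{k+1}$,
\begin{equation}\label{close}
|w_k-z_k|\le\delta .
\end{equation}
The signal $\beta_k$ is either $-g_kz_k+h_k$ or $-g_k\bar z_k+\bar h_k$. Hence \eqref{basic} and \eqref{close} give $|\beta_k+g_kw_k|\le g_k(\Delta_k+\delta)+B_k$. Insert this in \eqref{key}, bound $f_k$ and $\dot p_k$ by Lemma 2, and bound $z_{k+1}$ by \eqref{env}. By the choice of $g_k$,
\begin{align*}
|\dot w_k+g_kw_k|&\le g_k(\Delta_k+\delta)+3B_k+\Delta_{k+1}+4\delta+\tfrac12g_km_ke^{-\omega t}\\
&\le g_k(\Delta_k+2\delta)+(g_k-\omega)m_ke^{-\omega t}\\
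&=\dot\psi+g_k\psi,\qquad\text{where }\psi(t)=m_ke^{-\omega t}+\Delta_k+2\delta .
\end{align*}
So the two continuous functions $e^{g_kt}(\psi\pm w_k)$ are nondecreasing. They are positive at $t=0$, because $|w_k(0)|\le m_k+\delta$. Therefore $|w_k|\le\psi$, and \eqref{close} yields \eqref{better} on $[0,T]$.

All inequalities \eqref{env} are strict at $t=0$. If one of them became an equality, the first time $T$ at which this happened would contradict \eqref{better}. Thus \eqref{env} and \eqref{better} hold on all of $[0,T^*)$, and Lemma 2 bounds every signal there, including $u_i$. We show in part 3) that $T^*=\infty$.

\textbf{2) Performance analysis}. By \eqref{better}, $|z_1(t)|\le2^{n-1}Re^{-\omega t}+3\eta$. Lemma 1 with $\tau=0$ gives $|v|\le C(2^nR+4\eta)$. Applying it again with $\tau=t/2$, we get
\[
|v(t)|\le C\Big(\big[C(2^nR+4\eta)+2^{n-1}R\big]e^{-\omega t/2}+4\eta\Big).
\]
Since $\|\varepsilon\|\le\sqrt N(|z_1|+|v|)$, the first bound in \eqref{perf} follows. The second follows from the first by the triangle inequality in $L^2[0,T]$. To make $\eta$ and $1/\omega$ as small as desired, take $\delta$, $\Delta_1$ and the $\sigma_{i,0}$ small and the $\gamma_i$ large, and then apply \eqref{tune}. This does not change $K$.

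\textbf{3) Exclusion of Zeno behavior}. Here we use the standard argument, as does \cite{sun}. By part 1), \eqref{plant} and Assumption 2, there is $L>0$ with $|\dot s|\le L$ on $[0,T^*)$ for every triggered signal $s$. Consecutive samples of $s$ are therefore at least $\Delta_s/L$ apart in time. If $T^*$ were finite, there would be finitely many events before $T^*$, and the bounded solution could be continued. Hence $T^*=\infty$. $\hfill\blacksquare$

\textbf{Remark 2}. Since $m_{i,k}\ge R$, condition \eqref{init} covers the ball of radius $R$ in the coordinates $(v,z,\hat W)$. For large $R$ it thus covers any of the Lyapunov sublevel sets in which \cite{sun} takes its initial conditions. Suppose instead that $|x_k(0)|$, $|p_1(0)|$ and $\|\hat W_{i,k}(0)\|$ are at most $R_0$, and take $R\ge(n+1)(R_0+\delta)+Y$. Then $|v(0)|\le R$, and we claim that
\[
|z_{i,k}(0)|\le(k+1)(R_0+\delta)\,g_{i,1}\cdots g_{i,k-1}\le m_{i,k}.
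\]
This is clear for $k=1$. If it holds up to level $k$, then Lemma 2 with $T=0$ gives $|h_{i,k}(0)|\le B_k\le\delta g_{i,k}$. The samples are exact at $t=0$, so the initialization in \eqref{filter} gives $|z_{i,k+1}(0)|\le R_0+g_{i,k}(|z_{i,k}(0)|+\delta)$. This proves the claim at level $k+1$.

\textbf{Remark 3}. The proof uses Assumption 1 only to invert $H$, so Theorem 1 holds for every directed graph with $H$ nonsingular. Only the thresholds of the outputs and of the leader appear in $\eta$. The others may be coarse, at the price of larger gains. Parts 1) and 2) also apply with all thresholds equal to zero, which covers the continuous scheme of \cite[Theorem 1]{sun}.

\section{Discussion of the Parameter Conditions}
The statement of \cite[Theorem 2]{sun} leaves the parameter conditions to its proof. We explain here why some condition is needed, and why \eqref{tune} differs from the one given there. In the next two remarks $n\ge2$.

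\textbf{Remark 4}. In general the parameters must depend on the initial set. Fix all of them, and let $f_{1,n}=x_{1,n}^2$ be the only nonzero nonlinearity. Write $\xi=x_{1,n}$, and let $\zeta$ collect all other components of $(x,p,\hat W)$. The basis functions and sampling errors are bounded, so $\|\dot\zeta\|,|u_1|\le L(1+\|\zeta\|+|\xi|)$ for some $L$. In the region $\xi>\max\{1+\|\zeta\|,4L\}$ we have
\[
\dot\xi\ge\xi^2-2L\xi>\xi^2/2>2L\xi\ge\|\dot\zeta\| .
\]
The region is therefore invariant, and no solution in it exists for all time. It contains admissible initial states, since the filter initializations do not involve $\xi(0)$.

\textbf{Remark 5}. In this remark we use the notation of \cite{sun}. Its proof is closed by the condition $\lambda\rho>\Delta_n$ stated after \cite[(40)]{sun}. Here $\lambda\le\frac32c_{i,1}$, and $\Delta_n$ contains the squared ideal weights and approximation errors. For given $\rho$, that condition thus also asks the gains to dominate the nonlinearities. However, $\Delta_n$ also contains $\varpi_{i,1}^2$, where $\varpi_{i,1}$ bounds $|\dot\alpha_{i,1}|$ on $\{V_n\le\rho\}$, and this term grows with the gains. Take all nonlinearities and ideal weights to be zero, and consider the two points where $z_{i,2}=\pm\sqrt{2\rho}$ and the other errors vanish. Between them $\dot\alpha_{i,1}$ is affine in $z_{i,2}$, with slope at most $-(c_{i,1}+1)$. Hence
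\[
\Delta_n\ge\varpi_{i,1}^2\ge2(c_{i,1}+1)^2\rho>\lambda\rho
\]
for every choice of parameters. The condition therefore cannot serve as the hypothesis of a general semi-global theorem. Identity \eqref{key} avoids the difficulty because it does not contain $\dot\alpha_{i,k}$.

\textbf{Remark 6}. Rule \eqref{tune} is sufficient but conservative, and we do not claim that the values simulated in \cite{sun} satisfy it. Evaluating it off line requires $Y$, the matrix $H$ and bounds for the $f_{i,k}$ on compact sets, although the controller itself is unchanged. Estimate \eqref{perf} takes the place of \cite[(41)]{sun}, whose right-hand side contains the derivative bounds just discussed.

Finally, one might read \cite{sun} as assuming that the neural approximation error is bounded on the whole state space. The $f_{i,k}$ are then bounded, and identity \eqref{key} shows that boundedness needs no large gains at all.

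\textbf{Proposition 1}. Let Assumptions 1--2 hold and let all $f_{i,k}$ be bounded. Fix the basis functions and any $g_{i,k}$, $\kappa$, $\gamma_i$, $\sigma_{i,0}$, $\sigma_{i,k}$, $\Gamma_{i,k}$. Choose $\mu_{i,2},\dots,\mu_{i,n}$ and lastly the thresholds, in this order, sufficiently small. Then every solution exists on $[0,\infty)$ without Zeno behavior, and all signals are bounded, uniformly over bounded sets of initial states. Moreover, $\limsup_{t\to\infty}\|\varepsilon(t)\|$ has a bound independent of the initial state.

\textbf{Proof}. See Appendix C.

\section{Conclusion}
The state-triggered scheme of \cite{sun} can be analyzed without differentiating its virtual controllers. Once each filter state is absorbed into the preceding error, every level obeys the same scalar inequality, and the network enters only through a stable linear estimator. With gains and filter constants chosen by \eqref{tune}, this gives semi-global boundedness, adjustable tracking accuracy and positive inter-event times. Finding less conservative tuning rules for unbounded nonlinearities remains of practical interest.

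\appendices
\section{}
\textbf{Proof of Lemma 1}. Because $\mathcal G$ is balanced,
\begin{equation}\label{pd}
\xi^TH\xi=\tfrac12\sum_{i,j}a_{ij}(\xi_i-\xi_j)^2+\sum_ib_i\xi_i^2 .
\end{equation}
This is positive for $\xi\ne0$, since $\mathcal G$ is weakly connected and some $b_i>0$. So $H$ is invertible. As is usual for M-matrices \cite{berman}, put $q=H^{-1}\one$. At an index where $q_i$ is least, \eqref{H} gives $1\le b_iq_i$. Hence $q>0$. Let
\[
C=\max\big\{|q|/\min_iq_i,\ |q|(2|H|+1)\big\},
\]
and let $G={\rm diag}(\gamma_i)$, $S={\rm diag}(\sigma_{i,0})$ and $A=G(H+S)$. By \eqref{est},
\begin{equation}\label{veq}
\dot v=-Av-Gd,\qquad d=H\big(\bar z_1+(y_0-\bar y_0)\one\big)+y_0S\one+\dot y_0G^{-1}\one ,
\end{equation}
and $|d|\le(2|H|+1)(|z_1|+\eta_0)$.

The off-diagonal entries of $-A$ are nonnegative, so $\Phi(t)=e^{-At}$ has nonnegative entries. From $Aq\ge G\one\ge\omega q$ we obtain $\frac{d}{dt}\Phi q\le-\Phi G\one\le-\omega\Phi q$. Consequently
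\[
\Phi(t)q\le e^{-\omega t}q,\qquad \int_0^t\Phi(s)G\one\,ds\le q .
\]
Variation of constants in \eqref{veq} now gives
\[
|v(t)|\le\frac{|q|}{\min_iq_i}\,e^{-\omega(t-\tau)}|v(\tau)|+|q|\sup_{[\tau,t]}|d|,
\]
which implies \eqref{iss}. $\hfill\blacksquare$

\section{}
\textbf{Proof of Lemma 2}. We use induction on $k$. Here ``bounded'' means bounded on $[0,T]$ by a constant that depends only on the data and on the $g_{j,l}$, $\mu_{j,l+1}$ with $l<k$.

The number $m_{i,k}$ involves only gains of lower levels. So $z_k$ and $\bar z_k$ are bounded, by \eqref{env} and \eqref{basic}. Then $\hat W_{i,k}$ is bounded, since \eqref{W} is a linear system with Hurwitz matrix $-\sigma_{i,k}\Gamma_{i,k}$, bounded input and bounded initial value.

If $k=1$, Lemma 1 with $\tau=0$ bounds $v$. This bounds $p_1$, $x_1$, $e$ and $\bar e$, and then $\dot p_1$ by \eqref{est}. If $k\ge2$, the induction hypothesis bounds $\alpha_{k-1}$ and $\bar\alpha_{k-1}$. This bounds $p_k$ by \eqref{avg}, hence $\bar p_k$ and $x_k=z_k+p_k$, and then $\dot p_k$ by \eqref{filter}.

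In either case $x_1,\dots,x_k$ are bounded, so $f_k$ is bounded by continuity. Every term of $h_k$ and $\bar h_k$ in \eqref{h1} or \eqref{hk} has now been bounded. Let $B_k$ be the largest of these bounds. $\hfill\blacksquare$

\section{}
\textbf{Proof of Proposition 1}. Let $X=(v,z,\hat W)$, $\Xi=(v,w,\hat W)$ and $X^*(t)=\sup_{[0,t]}|X|$. A number $\theta>0$ will be fixed below. The letter $D$ denotes constants that may depend on all parameters, but not on time or on the solution.

By \eqref{alpha}--\eqref{hk}, \eqref{est}, \eqref{avg} and induction, $|\alpha_k|,|\bar\alpha_k|\le L_kX^*+D$. Here $L_k$ depends only on $H$, the fixed parameters and the $\mu_{j,l}$ with $l\le k$. Choosing $\mu_{i,k+1}\le\theta/L_k$ successively gives
\[
|\Xi-X|\le\theta X^*+D .
\]

Evaluate the $\bar\phi_{i,k}$ along the given solution, and write $\dot X=M(t)X$ for the auxiliary linear system
\begin{align*}
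\dot v&=-G(H\varepsilon+Sv),\\
\dot z_{i,k}&=z_{i,k+1}-g_{i,k}z_{i,k}-z_{i,k-1}-\hat W_{i,k}^T\bar\phi_{i,k},\\
\dot{\hat W}_{i,k}&=\Gamma_{i,k}(\bar\phi_{i,k}z_{i,k}-\sigma_{i,k}\hat W_{i,k}),
\end{align*}
where $\varepsilon=v+z_1$ and $z_0:=\kappa H\varepsilon$. Along this system the cross terms cancel, as in \cite{sun}, and
\[
\frac12\frac{d}{dt}\Big[\kappa v^TG^{-1}v+\sum_{i,k}\big(z_{i,k}^2+\hat W_{i,k}^T\Gamma_{i,k}^{-1}\hat W_{i,k}\big)\Big]
=-\kappa\varepsilon^TH\varepsilon-\kappa v^TSv-\sum_{i,k}\big(g_{i,k}z_{i,k}^2+\sigma_{i,k}\|\hat W_{i,k}\|^2\big).
\]
By \eqref{pd}, its transition matrix decays exponentially. The decay constants and a bound for $M$ depend only on $H$ and the fixed parameters.

For the actual solution, write $\dot\Xi=MX+r$. Subtracting the barred and unbarred laws level by level shows that $\bar\alpha_{i,k}-\alpha_{i,k}$ is a linear combination of sampling errors and of the terms $\hat W_{i,l}^T(\bar\phi_{i,l}-\phi_{i,l})$. By \eqref{key}, \eqref{veq} and \eqref{W}, $r$ is then a combination of these quantities and of the bounded signals $f_{i,k}$, $y_0$, $\dot y_0$. Its coefficients are bounded independently of the thresholds. Gaussians have bounded gradients, so small thresholds give $|r|\le\theta|X|+D$.

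Variation of constants in $\dot\Xi=M\Xi+M(X-\Xi)+r$ now yields
\[
X^*\le L\big(|X(0)|+\theta X^*+D\big),
\]
where $L$ depends only on $H$ and the fixed parameters. Take $\theta=1/(2L)$. Then $X^*\le2L(|X(0)|+D)$. This bounds the virtual controllers, and hence all signals. Part 3) of the proof of Theorem 1 gives global existence and excludes Zeno behavior.

Finally, the filters and the transition matrix forget their initial values exponentially. The same estimates therefore hold with $\ell=\limsup_{t\to\infty}|X(t)|<\infty$ in place of $X^*$ and without the term $|X(0)|$. Hence $\ell\le2LD$, and $\varepsilon=v+z_1$ gives the last assertion. $\hfill\blacksquare$

\end{document}
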